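# The approximation threshold of concave, not necessarily increasing utility functions composed with a set-union operator

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the problem of choosing metaitems so as to maximize the expected utility of the weight of the items they cover, where the utility function $g$ is concave and differentiable but need not be increasing. Coniglio, Furini, and Ljubić gave exact methods for this problem, whose objective function is in general not submodular. We determine how well it can be approximated for every fixed $g$ with $g(0)=0<g(1)$, when each scenario has total weight at most one. Under a cardinality constraint or partition-matroid constraints, the threshold is a constant $\rho(g)$ defined by an extremal problem on Poisson unions of random sets. The factor $\rho(g)+\varepsilon$ is $\mathcal{NP}$-hard to achieve, while randomized rounding of a polynomial-size linear program achieves $\rho(g)-\varepsilon$ in expectation. We have $\rho(g)=1-1/e$ if $g$ is increasing, and $\rho(g)<1-1/e$ otherwise. Without constraints, the threshold is $g(1)/\max g$, and it is attained by selecting every metaitem. If $g'$ is convex and this ratio is at most $1/2$, it also equals $\rho(g)$. For the utility functions in the experiments of Coniglio et al., either no constant factor is achievable or $\rho(g)$ is approximately $0.4545$, $0.6033$, or $0.6321$.

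**Keywords** Concave utility functions · Maximal covering location · Hardness of approximation · Disjunctive programming · Randomized rounding

**Mathematics Subject Classification** 90C27 · 90C59 · 68Q17 · 68W25

## 1 Introduction

Covering more demand is not always better. If revenue saturates while operating costs keep growing, the utility of the covered demand first rises and then falls. A facility that helps in one scenario may then do harm in another, and the guarantees of submodular maximization no longer apply. In this article, we determine the best guarantee that can replace them.

### 1.1 The problem introduced in Coniglio et al. [8]

Let $N$ be a set of items, $\hat N$ a set of $\hat n$ metaitems, and $M$ a set of scenarios with probabilities $\pi_i$. Metaitem $\ell$ covers the items in $N(\ell)\subseteq N$, and $\hat N(j)$ is the set of metaitems covering item $j$. For $\hat S\subseteq\hat N$ and $i\in M$, let

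$$N(\hat S):=\bigcup_{\ell\in\hat S}N(\ell),\qquad \hat q_i(\hat S):=d_i+\sum_{j\in N(\hat S)}a_{ij}.$$

The data are nonnegative rationals, normalized so that $d_i+\sum_{j\in N}a_{ij}\le1$ for all $i\in M$. The problem of Coniglio et al. [8, Sect. 5] is

$$\max\Big\{H(\hat S):=\sum_{i\in M}\pi_i\,g\big(\hat q_i(\hat S)\big)\;:\;\hat S\subseteq \hat N\text{ feasible}\Big\}.\tag{1}$$

We consider *partition-matroid constraints* $|\hat S\cap\hat N_r|\le k_r$, where the sets $\hat N_r$ partition $\hat N$. A single part gives a *cardinality constraint*. We also consider the *unconstrained* problem.

The function $g:[0,1]\to\mathbb R$ is fixed. We call it *admissible* if it is concave and differentiable, with finite derivatives at the endpoints, and $g(0)=0<g(1)$. As in [8], *increasing* means nondecreasing. We write

$$g^*:=\max_{z\in[0,1]}g(z),\qquad \beta:=\frac{g(1)}{g^*}.$$

The experiments in [8, Sect. 6.2] use a cardinality constraint and the function

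$$g_\lambda(z):=1-\exp\Big(-\frac z\lambda\Big)-\frac{z}{2\lambda}.$$

Coniglio et al. initialize their algorithms with a greedy solution, and they point out that it carries no guarantee in this case.

### 1.2 Earlier approximation results

If $g$ is increasing, the threshold under a cardinality constraint is $1-1/e$, by Nemhauser et al. [14] and Feige [12]. For a general admissible $g$, one can run the greedy algorithm on the increasing concave function $z\mapsto\max_{s\le z}g(s)$. This gives the factor $(1-1/e)\beta$. We are not aware of a better earlier guarantee for Problem (1), or of a hardness result stronger than that of [12].

The closest results concern *concave coverage*, where an increasing concave function is applied to the number of times an item is covered. Following Barman et al. [5] and Dudycz et al. [10], Barman et al. [4] showed that the threshold for sublinear functions is a *Poisson concavity ratio*. Fahrbach et al. [11] give faster algorithms, and Du [9] considers concave functions of a cardinality that need not be increasing. All these functions are submodular in the decision variables. In Problem (1), submodularity fails, and the value of a scenario depends on how the chosen sets overlap as well as on their number.

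### 1.3 Contribution and outline of the paper

A *pattern* consists of a finite set $\Omega$ with nonnegative weights $a$ such that $a(\Omega)\le1$, a random set $S\subseteq\Omega$ with $\mathbb E\,g(a(S))>0$, and a fixed set $Z\subseteq\Omega$. Let $S_1,S_2,\dots$ be independent copies of $S$, and let $K$ be an independent Poisson variable of mean one. We define

$$\rho(g):=\inf_{\text{patterns}}\ \frac{\mathbb E\,g\big(a(Z\cup S_1\cup\dots\cup S_K)\big)}{\mathbb E\,g\big(a(S)\big)}.\tag{2}$$

The set $Z$ represents demand that an optimal solution can avoid but an efficient algorithm cannot. It plays no role when $g$ is increasing.

Our main result is that **$\rho(g)$ is the approximation threshold of Problem (1)**, for every admissible $g$, under cardinality or partition-matroid constraints. For each fixed $\varepsilon>0$, the factor $\rho(g)+\varepsilon$ is $\mathcal{NP}$-hard to achieve, and a randomized polynomial-time algorithm achieves $\rho(g)-\varepsilon$ in expectation. Randomized algorithms cannot exceed the threshold either, unless $\mathcal{NP}\subseteq\mathcal{BPP}$. For the unconstrained problem, the threshold is $\beta$.

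We do not have a closed form for $\rho(g)$ in general. We prove that $\rho(g)=\beta$ if $g'$ is convex and $\beta\le1/2$, and we give explicit upper and lower bounds for every admissible $g_\lambda$.

Section 2 collects the tools we need. Section 3 proves the hardness results, and Sect. 4 presents the matching algorithm. Section 5 evaluates $\rho(g)$ and compares it with the methods of [8]. Conclusions are drawn in Sect. 6, and one proof is deferred to the Appendix.

## 2 Preliminaries

Unless stated otherwise, $g$ is admissible. By concavity,

$$g(s)\ge g(1)\,s,\qquad g(v)\ge\min\{g(s),g(1)\}\ge\beta\,g(s),\qquad 0\le s\le v\le1.\tag{3}$$

As a function of a set $X$ of *items*, $g(d+a(X))$ is submodular whether or not $g$ is increasing. Submodularity is lost only in the composition with the set-union operator, so our arguments take place in the space of items. We repeatedly use that $W\mapsto\mathbb E\,u(W\cup X)$ is submodular if $u$ is submodular and $X$ is a random set.

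For $\nu:2^\Omega\to\mathbb R_+$, the *Poisson union* $X_\nu$ is obtained by taking each $B\subseteq\Omega$ independently with probability $1-e^{-\nu(B)}$ and forming the union. Distinct Poisson unions in one expression are independent. Then $X_\nu\cup X_{\nu'}$ has the law of $X_{\nu+\nu'}$. If $\sigma$ is the law of $S$, then $X_{t\sigma}$ is distributed as the union of a Poisson$(t)$ number of copies of $S$. Item $j$ is missing from $X_\nu$ with probability $e^{-\Lambda_j}$, where $\Lambda_j:=\sum_{B\ni j}\nu(B)$ is its *rate*.

Poisson processes are used in a related way, for increasing submodular functions, by Calinescu et al. [7].

**Lemma 1** *Let $u$ be a set function on $\Omega$.*

1. *$\frac{\partial}{\partial\nu(B)}\mathbb E\,u(X_\nu)=\mathbb E[u(X_\nu\cup B)-u(X_\nu)]$.*
2. *If $u$ is submodular, $u\ge0$, and $u(\emptyset)=0$, then $\mathbb E\,u(X_\nu)\le\sum_B\nu(B)u(B)$.*

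*Proof* Let $X'$ be the union of the sets taken other than $B$. Both sides of the identity in part 1 equal $e^{-\nu(B)}\mathbb E[u(X'\cup B)-u(X')]$. In part 2, $u$ is subadditive, and $B$ is taken with probability at most $\nu(B)$. □

We rely on two published results. An instance of *Label Cover* consists of a bipartite graph $(U\cup V,\mathcal E)$ that is regular on each side, two alphabets $\Sigma_U$ and $\Sigma_V$, and a map $\phi_e:\Sigma_U\to\Sigma_V$ for each edge $e$. A labeling of the vertices *satisfies* $e=\{u,v\}$ if $\phi_e$ maps the label of $u$ to that of $v$.

**Proposition 1** (Arora et al. [1], Raz [15]; see Feige [12] for regularity) *For every $\delta>0$, there are finite alphabets for which it is $\mathcal{NP}$-hard to distinguish Label Cover instances where some labeling satisfies all edges from those where every labeling satisfies at most a fraction $\delta$ of them.*

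We call these *yes-instances* and *no-instances*.

**Proposition 2** (Barbour and Hall [3]) *Consider independent Bernoulli variables with means $p_c$ summing to $t>0$. The total variation distance between their sum and a Poisson variable of mean $t$ is at most $\frac{1-e^{-t}}{t}\sum_cp_c^2\le\max_cp_c$.*

## 3 Hardness of approximation for Problem (1)

In this section, we turn any pattern into hard instances. As in Feige [12] and Barman et al. [4], metaitems are vertex-label pairs, and inconsistent labels cover independent random sets. Two further steps are needed. We must force $Z$ to be covered in no-instances only. We must also show that nothing is gained by leaving part of the budget unused or by spreading it unevenly.

### 3.1 The worst choice of $Z$

Fix $\Omega$, $a$, and the law $\sigma$ of $S$. Let $h(X):=g(a(X))$ and $F(t):=\mathbb E\,h(Z\cup X_{t\sigma})$. For an arbitrary $Z$, the function $F$ need not be increasing or concave on $[0,1]$. For the worst $Z$, it is both.

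**Lemma 2** *If $Z$ minimizes $\mathbb E\,h(Z\cup X_\sigma)$ over all subsets of $\Omega$, then $F'(1)\ge0$ and*

$$F(t)\le F(1)+F'(1)(t-1),\qquad t\ge0.$$

*Proof* Let $\varphi_t(W):=\mathbb E\,h(Z\cup W\cup X_{t\sigma})-F(t)$. This function is submodular and $\varphi_t(\emptyset)=0$. By the choice of $Z$, we have $\varphi_1\ge0$.

We first show that $\varphi_t\ge0$ for all $t\in[0,1]$. Let $W$ minimize $\varphi_t$, and let $X':=X_{(1-t)\sigma}$. By submodularity,

$$0\le\varphi_1(W)=\mathbb E[\varphi_t(W\cup X')-\varphi_t(X')]\le\mathbb E[\varphi_t(W)-\varphi_t(W\cap X')].$$

The last integrand is never positive, and it equals $\varphi_t(W)$ on the event $X'=\emptyset$. This event has positive probability, so $\varphi_t(W)=0$.

For $t\in[0,1]$ and $s\ge t$, Lemma 1 now gives $F'(t)=\sum_B\sigma(B)\varphi_t(B)\ge0$ and

$$F(s)-F(t)=\mathbb E\,\varphi_t(X_{(s-t)\sigma})\le(s-t)F'(t).$$

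Taking $t=1$ proves the claim on $[1,\infty)$. Since $F$ is smooth, letting $s\downarrow t$ shows that $F''\le0$ on $[0,1]$, which proves the claim there. □

### 3.2 The reduction

Fix a pattern with rational weights and probabilities, and a rational $\eta\in(0,1)$. Given a Label Cover instance, let $\hat N:=U\times\Sigma_U$. The scenarios and their probabilities are given by the following experiment. Choose $v\in V$ uniformly. Then, for each label $c\in\Sigma_V$, make three choices, all independently:

- choose an edge $e_c$ uniformly among those incident to $v$;
- draw a copy $S_c$ of $S$;
- *flag* $c$ with probability $\eta$.

The number of scenarios is polynomial because $\Omega$ and $\Sigma_V$ are fixed. Each scenario has $d_i=0$ and its own copy of $\Omega$, with weights $a$ in that scenario and zero in all others.

The covering relationship in this copy is as follows. For every edge $e=\{u,v\}$ and every $b\in\Sigma_U$, let $c=\phi_e(b)$. Metaitem $(u,b)$ covers $S_c$ if $e=e_c$, and it covers $Z$ if $c$ is flagged.

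Consider a set $\hat S\subseteq\hat N$, and let $A_u:=\{b:(u,b)\in\hat S\}$. Let $p_{vc}$ be the fraction of edges $e=\{u,v\}$ at $v$ with $c\in\phi_e(A_u)$. We call $c$ *present* if $p_{vc}>0$, and *active* if $e_c$ is one of these edges. Given $v$, the labels are active independently with probabilities $p_{vc}$. The covered set is the union of the sets $S_c$ over the active labels, together with $Z$ if some present label is flagged.

Let $r_v$ be the number of present labels, $t_v:=\sum_cp_{vc}$, and $p_v:=\max_cp_{vc}$. Let $\mathcal B$ be the event that some label is active but no present label is flagged. Then

$$\Pr(\mathcal B\mid v)\le p_v\,r_v\,e^{-\eta r_v}.\tag{4}$$

In a yes-instance, let $\hat S$ consist of the pairs $(u,b)$ of a satisfying labeling. At each $v$, exactly one label is present, and it is always active. Since $g\ge0$,

$$|\hat S|=|U|,\qquad H(\hat S)\ge(1-\eta)\,\mathbb E\,h(S).\tag{5}$$

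### 3.3 The case of a cardinality constraint

**Proposition 3** *For every admissible $g$ and every $\varepsilon>0$, it is $\mathcal{NP}$-hard to approximate Problem (1) under a cardinality constraint within a factor $\rho(g)+\varepsilon$.*

*Proof* By continuity, some rational pattern has ratio at most $\rho(g)+\varepsilon/2$ in (2). We may choose its set $Z$ as in Lemma 2, since this does not increase the ratio. Apply the reduction with budget $k=|U|$, and consider a feasible $\hat S$ in a no-instance.

Outside $\mathcal B$, the utility of a scenario is either $h(Z\cup\bigcup_{c\text{ active}}S_c)$ or zero, so it is at most the former. By (4), $\Pr(\mathcal B\mid v)\le p_v/\eta$. Applying Proposition 2 to the number of active labels, we obtain

$$H(\hat S)\le\mathbb E_vF(t_v)+g^*\Big(1+\frac1\eta\Big)\mathbb E_v\,p_v.$$

By regularity, $\mathbb E_v\,t_v\le\mathbb E_e|A_u|=|\hat S|/|U|\le1$, where $e=\{u,v\}$ is a uniform edge. Lemma 2 therefore gives $\mathbb E_vF(t_v)\le F(1)$.

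To bound $\mathbb E_v\,p_v$, give each $v$ a label $c_v$ attaining $p_v$. Give each $u$ a uniform label from $A_u$, or any label if $A_u$ is empty. Let $I_e$ be the indicator of $c_v\in\phi_e(A_u)$. Reading $0/0$ as $0$, the Cauchy–Schwarz inequality gives

$$\delta\ge\mathbb E_e\frac{I_e}{|A_u|}\ge\frac{(\mathbb E_eI_e)^2}{\mathbb E_e|A_u|}\ge(\mathbb E_v\,p_v)^2.$$

Hence $H(\hat S)\le F(1)+2g^*\sqrt\delta/\eta$, where $F(1)\le(\rho(g)+\varepsilon/2)\,\mathbb E\,h(S)$. The claim follows from (5) by choosing first $\eta$ and then $\delta$ small enough. □

### 3.4 The unconstrained case

**Proposition 4** *For every admissible $g$, the solution $\hat N$ is $\beta$-approximate for the unconstrained Problem (1). For every $\varepsilon>0$, the factor $\beta+\varepsilon$ is $\mathcal{NP}$-hard to achieve.*

*Proof* The first claim follows from (3). For the second, choose a rational $z$ with $g(z)$ close to $g^*$. Use the pattern with two items of weights $z$ and $1-z$, where $S$ consists of the first item and $Z$ of both. By (5), yes-instances have value at least $(1-\eta)g(z)$.

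Let $\hat S$ be any solution in a no-instance. Outside $\mathcal B$, the utility is $g(1)$ or zero, so $H(\hat S)\le g(1)+g^*\Pr(\mathcal B)$.

Let $s_v\ge p_v$ be the fraction of edges $\{u,v\}$ at $v$ with $A_u\ne\emptyset$. Give each such $u$ a fixed label from $A_u$, and give each $v$ with $r_v>0$ a uniform present label. This labeling shows that $\mathbb E_v[s_v/r_v]\le\delta$. By (4) and $x^2e^{-x}\le1$ for $x\ge0$, we have $\Pr(\mathcal B\mid v)\le s_v/(\eta^2r_v)$. Thus $H(\hat S)\le g(1)+g^*\delta/\eta^2$, and the claim follows. □

## 4 A linear relaxation that attains the threshold

In this section, we strengthen the outer approximation and the covering constraints of [8] by imposing them in each term of a disjunction (Balas [2]). For each scenario, the disjunction enumerates the metaitems with a large contribution, much as Bienstock [6] does for knapsack sets.

### 4.1 The relaxation and its rounding

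Fix $\eta>0$. Since $g'$ is continuous on $[0,1]$, there are a constant $D$ and a rational $\delta\in(0,1]$ such that

$$|g'(s)-g'(v)|\le\eta+D|s-v|\quad\text{for all }s,v\in[0,1],\qquad D\delta\le\eta.\tag{6}$$

We also fix finitely many rational affine functions $b_t+c_tz$ whose minimum $\bar g$ satisfies $g(z)\le\bar g(z)\le g(z)+\eta z$. A line through the origin with slope slightly above $g'(0)$ works on some interval $[0,z_0]$. Finitely many tangents, with coefficients rounded up, work on $[z_0,1]$.

Let $C$ range over the subsets of $\hat N$ with $|C|\le1/\delta$. The metaitems that are *light* for scenario $i$ and set $C$ are

$$\hat L_i(C):=\Big\{\ell\in\hat N\setminus C:\sum_{j\in N(\ell)\setminus N(C)}a_{ij}\le\delta\Big\}.$$

Let $Y\subseteq[0,1]^{\hat n}$ be defined by $\sum_{\ell\in\hat N_r}y_\ell\le k_r$, where we may assume $1\le k_r\le\hat n$. For each $i$ and $C$, we introduce a free variable $w^{iC}$ and nonnegative variables $\mu^{iC}$, $y^{iC}_\ell$ for $\ell\in\hat L_i(C)$, and $x^{iC}_j$ for $j\notin N(C)$. The relaxation is

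$$\max_{y\in Y,\,w,\mu,x}\ \sum_{i\in M}\pi_i\sum_Cw^{iC}\tag{7a}$$

subject to, for all applicable indices,

$$\sum_C\mu^{iC}=1,\qquad y_\ell=\sum_{C\ni\ell}\mu^{iC}+\sum_{C:\,\ell\in\hat L_i(C)}y^{iC}_\ell,\tag{7b}$$

$$x^{iC}_j\le\mu^{iC},\qquad x^{iC}_j\le\sum_{\ell\in\hat L_i(C)\cap\hat N(j)}y^{iC}_\ell,\tag{7c}$$

$$w^{iC}\le b_t\,\mu^{iC}+c_t\Big(\hat q_i(C)\,\mu^{iC}+\sum_{j\notin N(C)}a_{ij}x^{iC}_j\Big).\tag{7d}$$

Its size is polynomial for fixed $g$ and $\eta$.

To see that (7) is a relaxation, take a feasible $\hat S$ with incidence vector $y$, and a scenario $i$. Starting from $C=\emptyset$, add metaitems of $\hat S$ as long as one of them increases $\hat q_i$ by more than $\delta$. At the end, $|C|\le1/\delta$ and $\hat S\setminus C\subseteq\hat L_i(C)$. Set $\mu^{iC}=1$, let $y^{iC}$ and $x^{iC}$ be the incidence vectors of $\hat S\setminus C$ and $N(\hat S)\setminus N(C)$, and set the variables of all other terms to zero. Then $w^{iC}=g(\hat q_i(\hat S))$ is feasible.

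To round a solution of (7), we make $k_r$ independent draws in each part $\hat N_r$. A draw returns $\ell\in\hat N_r$ with probability $y_\ell/k_r$, and nothing with the remaining probability. The set $\hat R$ of returned metaitems is always feasible.

### 4.2 Two comparison lemmata

The first lemma compares independent draws with a Poisson union. It shows why the set $Z$ also appears in the guarantee of the algorithm.

**Lemma 3** *Let $u$ be submodular, and let $B_1,\dots,B_k$ be independent random sets with laws $\nu_1,\dots,\nu_k$. There is a fixed set $Z$ such that*

$$\mathbb E\,u(B_1\cup\dots\cup B_k)\ge\mathbb E\,u(Z\cup X_{\nu_1+\dots+\nu_k}).$$

*Proof* For $k=1$, let $Z$ minimize $u$. Part 2 of Lemma 1, applied to $W\mapsto u(Z\cup W)-u(Z)$, gives $\mathbb E\,u(Z\cup X_{\nu_1})\le\mathbb E\,u(Z\cup B_1)$. Moreover,

$$u(Z\cup B_1)\le u(B_1)+u(Z)-u(Z\cap B_1)\le u(B_1).$$

For $k>1$, apply this case to $W\mapsto\mathbb E\,u(W\cup B_2\cup\dots\cup B_k)$ to obtain a set $Z_1$. Then apply induction to $W\mapsto\mathbb E\,u(W\cup Z_1\cup X_{\nu_1})$. □

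From now on, we fix a scenario and drop the index $i$. For $X,B\subseteq N$, let

$$q(X):=d+a(X),\qquad h(X):=g(q(X)),\qquad\Delta_X(B):=h(X\cup B)-h(X).$$

The second lemma uses a standard interpolation between Poisson intensities; see Houdré et al. [13].

**Lemma 4** *Suppose that $\nu$ and $\nu'$ have the same rates $\Lambda_j$ and that*

$$\sum_B\nu(B)\Delta_X(B)\ge\sum_B\nu'(B)\Delta_X(B)-2\eta\sum_{j\notin X}a_j\Lambda_j,\qquad X\subseteq N.\tag{8}$$

*Then, for every $Z\subseteq N$,*

$$\mathbb E\,h(Z\cup X_\nu)\ge\mathbb E\,h(Z\cup X_{\nu'})-2\eta\sum_ja_j\Lambda_je^{-\Lambda_j}.$$

*Proof* Let $\nu_s:=(1-s)\nu'+s\nu$. For each $s\in[0,1]$, item $j$ is missing from $Z\cup X_{\nu_s}$ with probability at most $e^{-\Lambda_j}$. By part 1 of Lemma 1 and (8), the derivative of $\mathbb E\,h(Z\cup X_{\nu_s})$ in $s$ is at least $-2\eta\sum_ja_j\Lambda_je^{-\Lambda_j}$. Integrating gives the claim. □

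### 4.3 Analysis of the algorithm

A feasible solution of (7) defines $\nu(B):=\sum_{\ell:N(\ell)=B}y_\ell$. We now replace $\nu$ by the law of a single random set, which accounts for the value of the relaxation, plus a remainder.

**Lemma 5** *There are a random set $S\subseteq N$ with law $\sigma$ and a function $\tau:2^N\to\mathbb R_+$ such that:*

1. *$\sum_Cw^C\le\mathbb E\,h(S)+4\eta\,\mathbb E\,q(S)$;*
2. *$\nu$ and $\nu':=\sigma+\tau$ have the same rates and satisfy (8).*

*Proof* Choose $C$ with probability $\mu^C$. Let $S$ contain $N(C)$ and, independently, each $j\notin N(C)$ with probability $x^C_j/\mu^C$.

*Part 1.* Let $s:=\mathbb E[q(S)\mid C]$. By (7d), $w^C\le\mu^C\bar g(s)$; if $\mu^C=0$, then $w^C\le0$. An item with $x_j^C>0$ is covered by a light metaitem, so $a_j\le\delta$. Given $C$, the variance of $q(S)$ is thus at most $\delta s$, and $\mathbb E|q(S)-s|\le2s$. By (6),

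$$g(z)\ge g(s)+g'(s)(z-s)-\eta|z-s|-D(z-s)^2.$$

Hence $\mathbb E[h(S)\mid C]\ge g(s)-3\eta s\ge\bar g(s)-4\eta s$. Averaging over $C$ proves part 1.

*Part 2.* By (7b), $\nu=\sum_C\nu^C$, where $\nu^C$ puts mass $\mu^C$ on $N(\ell)$ for each $\ell\in C$ and mass $y^C_\ell$ on $N(\ell)$ for each light $\ell$. Fix $C$ and let $A:=N(C)$. We build its contribution $\tau^C$ to $\tau$ in two steps, neither of which depends on $X$.

First, write $C=\{\ell_1,\dots,\ell_r\}$ and $A_t:=N(\{\ell_1,\dots,\ell_t\})$, with $A_0:=\emptyset$. Add mass $\mu^C$ to $\tau^C$ on each set $A_{t-1}\cap N(\ell_t)$. Repeated use of the submodularity of $\Delta_X$ gives

$$\sum_{t=1}^r\Delta_X(N(\ell_t))\ge\Delta_X(A)+\sum_{t=1}^r\Delta_X\big(A_{t-1}\cap N(\ell_t)\big).\tag{9}$$

Each item lies in equally many sets on the two sides of (9).

Second, for $j\notin A$, let $\theta_j:=x_j^C/\sum_{\ell\in\hat L(C)\cap\hat N(j)}y^C_\ell$, with $0/0:=0$. By (7c), $\theta_j\le1$. Let $T\subseteq N\setminus A$ contain each $j$ independently with probability $\theta_j$. For each light $\ell$, add to $\tau^C$ the law of $N(\ell)\setminus T$, multiplied by $y_\ell^C$.

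Removing $T$ lowers the rate of each $j\notin A$ by exactly $x_j^C$, which is the rate that $S$ supplies in term $C$. Thus $\nu$ and $\sigma+\tau$ have the same rates.

It remains to prove (8). Let

$$\gamma:=g'(q(X\cup A)),\qquad\xi^C:=\sum_{j\notin X\cup A}a_jx^C_j.$$

For a light $\ell$, we have $q(X\cup N(\ell))\le q(X\cup A)+\delta$. Concavity and (6) then give $g'(q(X\cup N(\ell)))\ge\gamma-2\eta$, and so

$$\Delta_X(N(\ell))-\Delta_X(N(\ell)\setminus T)\ge(\gamma-2\eta)\,a\big((N(\ell)\cap T)\setminus X\big).$$

Take expectations, multiply by $y_\ell^C$, and sum over the light metaitems. The right-hand side becomes $(\gamma-2\eta)\xi^C$. Together with (9), this yields

$$\sum_B\big(\nu^C(B)-\tau^C(B)\big)\Delta_X(B)\ge\mu^C\Delta_X(A)+\gamma\xi^C-2\eta\xi^C.$$

By concavity, $\mu^C\,\mathbb E[\Delta_X(S)\mid C]\le\mu^C\Delta_X(A)+\gamma\xi^C$, where both sides are zero if $\mu^C=0$. Summing over $C$ and using $\sum_Cx_j^C\le\Lambda_j$ gives (8). □

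**Proposition 5** *Let $g$ be admissible and $\varepsilon>0$. Under partition-matroid constraints, a randomized polynomial-time algorithm finds a feasible solution of Problem (1) with expected value at least $\rho(g)-\varepsilon$ times the optimum.*

*Proof* Solve (7) and round it to $\hat R$. Fix a scenario. The laws of the item sets covered by the individual draws sum to $\nu$, up to irrelevant mass on $\emptyset$. Item $j$ is covered with probability at least $1-e^{-\Lambda_j}\ge\Lambda_je^{-\Lambda_j}$. By Lemmata 3–5, there is a set $Z$ with

$$\mathbb E\,h(N(\hat R))\ge\mathbb E\,h(Z\cup X_\tau\cup X_\sigma)-2\eta\,\mathbb E\,q(N(\hat R)).$$

Condition on $X_\tau$, and represent $d$ by an extra item that belongs to both $Z\cup X_\tau$ and $S$. By (2), the first term on the right is at least $\rho(g)\,\mathbb E\,h(S)$; this is trivial if $\mathbb E\,h(S)=0$. By (3), $q\le h/g(1)$. Part 1 of Lemma 5 now gives

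$$\Big(1+\frac{2\eta}{g(1)}\Big)\Big(1+\frac{4\eta}{g(1)}\Big)\,\mathbb E\,h(N(\hat R))\ge\rho(g)\sum_Cw^C.$$

Averaging over the scenarios and taking $\eta$ small enough proves the claim. □

The proof also shows that the optimum of Problem (1) is at least $\rho(g)-\varepsilon$ times that of (7).

## 5 On the value of the threshold

### 5.1 General bounds

For $w\in(0,1)$, define

$$P(w):=\frac{e^w-1}{e\,w},\qquad R(w):=P(w)+\Big(1-\frac1e-P(w)\Big)\frac{g(1)}{g(1-w)}.$$

The function $P(w)=\int_0^1e^{tw-1}dt$ is convex and strictly increasing on $[0,1]$, with $P(0)=1/e$ and $P(1)=1-1/e$.

**Proposition 6** *For every admissible $g$,*

$$\Big(1-\frac1e\Big)\beta\ \le\ \rho(g)\ \le\ \min\Big\{\beta,\ \inf_{r=2,3,\dots}R(1/r)\Big\}\ \le\ 1-\frac1e.$$

*Moreover, $\rho(g)=1-1/e$ if and only if $g$ is increasing.*

*Proof* On the event $K\ge1$, (3) bounds the utility in the numerator of (2) from below by $\beta g(a(S_1))$. This proves the first inequality.

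The ratio $\beta$ is attained by a deterministic $S$ with $g(a(S))=g^*$ and a set $Z=\Omega$ of weight one.

Next, take $r$ items of weight $1/r$, let $Z=\emptyset$, and let $S$ omit one uniformly chosen item. The probability that $K\ge1$ and all copies omit the same item is $\sum_{n\ge1}r^{1-n}/(e\,n!)=P(1/r)$. In all other cases with $K\ge1$, every item is covered. The ratio of this pattern is therefore $R(1/r)$, which tends to $1-1/e$ as $r\to\infty$.

If $g$ is increasing, then $\beta=1$ and the bounds coincide. Otherwise $g(1-1/r)>g(1)$ for large $r$, and so $R(1/r)<1-1/e$. □

**Remark 1** For every $\beta\in(0,1)$, the factor $(1-1/e)\beta$ is the best guarantee that depends on $\beta$ alone.

To see this, fix $s\in(0,1)$. Let $g(z)=1-(1-z/s)^2$ on $[0,s]$ and $g(z)=1-(1-\beta)\big(\frac{z-s}{1-s}\big)^2$ on $[s,1]$. A deterministic $S$ of weight $s$ and a disjoint $Z$ of weight $1-s$ give the ratio $(1-1/e)\beta+g(1-s)/e$. This tends to $(1-1/e)\beta$ as $s\to1$.

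### 5.2 Utility functions with a convex derivative

The function in Remark 1 falls abruptly after its maximum. More can be achieved if $g'$ is convex, as it is for $g_\lambda$ and for quadratic utility functions. Let $G(w):=g(1-w)-g(1)$.

**Lemma 6** *Consider a pattern with ratio less than $\beta$, and let $z:=a(Z)$. Then $g$ is increasing on $[0,z]$, and*

$$g(a(S))\le g(a(Z\cup S))+G(a(Z\setminus S)).$$

*Proof* If $g(z)\ge g(1)$, then (3) shows that the numerator of (2) is at least $g(1)$, so the ratio is at least $\beta$. Hence $g(z)<g(1)$, and concavity implies that $g$ is increasing on $[0,z]$. The inequality is $g(s)-g(s+w)\le g(1-w)-g(1)$ for $s+w\le1$, which also follows from concavity. □

**Proposition 7** *If $g$ is admissible and $g'$ is convex, then*

$$\rho(g)\ge\min\Big\{\beta,\ \frac1e+\Big(1-\frac2e\Big)\beta\Big\}.$$

*In particular, $\rho(g)=\beta$ if $\beta\le1/2$.*

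*Proof* It suffices to consider patterns as in Lemma 6. We claim that $G(w)\le g(w)$ for $w\in[0,z]$.

If $w\ge1/2$, this follows from $g(1-w)\le g(w)$. On $[0,1/2]$, the function $g-G$ has derivative $g'(w)+g'(1-w)$. This derivative is convex and symmetric about $1/2$, so it is nonincreasing on $[0,1/2]$. Thus $g-G$ is concave there, with endpoint values $0$ and $g(1)$. The claim follows.

Lemma 6 now gives $g(a(S))\le g(a(Z\cup S))+g(z)$. The events $K=0$ and $K=1$ each have probability $1/e$, so together they contribute at least $\mathbb E\,g(a(S))/e$ to the numerator of (2). By (3), the event $K\ge2$ contributes at least $(1-2/e)\beta\,\mathbb E\,g(a(S))$.

Finally, $1/e+(1-2/e)\beta\ge\beta$ if $\beta\le1/2$, and $\rho(g)\le\beta$ by Proposition 6. □

Under one further condition, the upper bound of Proposition 6 is exact except for the integrality of $r$.

**Proposition 8** *If $g$ is admissible, $g'$ is convex, and $(e-1)G(w)\le g(w)$ for all $w\in[0,1]$, then*

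$$\rho(g)\ge\min\Big\{\beta,\ \inf_{0<w<1}R(w)\Big\}.$$

We prove this in Appendix A.

### 5.3 The case of the utility function of Coniglio et al. [8]

The function $g_\lambda$ is increasing on $[0,1]$ if and only if $\lambda\ge1/\ln2$. For smaller $\lambda$,

$$\beta=\frac{2-2e^{-1/\lambda}-1/\lambda}{1-\ln2}.$$

**Corollary 1** *If $g_\lambda(1)\le0$, every constant factor is $\mathcal{NP}$-hard to achieve, with or without a cardinality constraint. If $g_\lambda(1)>0$, then*

$$\min\Big\{\beta,\inf_{0<w<1}R(w)\Big\}\le\rho(g_\lambda)\le\min\Big\{\beta,\inf_{r=2,3,\dots}R(1/r)\Big\}.\tag{10}$$

*Proof* In the first case, choose a rational $s$ beyond the maximizer of $g_\lambda$ such that $g_\lambda(s)$ is positive but arbitrarily small. Multiplying all weights by $s$ simulates the admissible function $z\mapsto g_\lambda(sz)$, whose value of $\beta$ is arbitrarily small. Propositions 3, 4, and 6 apply.

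In the second case, only the lower bound needs proof. If $1/\lambda\ge1.31$, then $\beta<1/2$, and Proposition 7 applies. Otherwise, let $x:=w/\lambda$ and $c:=1/(e-1)$. The function $c\,g_\lambda-G$ vanishes at $0$, and its derivative with respect to $x$ is

$$c\,e^{-x}+e^{x-1/\lambda}-\frac{1+c}2\ \ge\ 2\sqrt{c\,e^{-1/\lambda}}-\frac{1+c}2.$$

This is nonnegative because $e^{-1.31}>0.269>e^2/(16(e-1))$. Hence Proposition 8 applies. □

Table 1 covers all values of $\lambda$ used in [8, Sect. 6.2], under our normalization. (The instances in [8] normalize the expected total weight, rather than the largest, to one.) For $\lambda=0.75$, Proposition 7 gives $\rho(g_\lambda)=\beta$. For $\lambda=1$, numerical evaluation of the two sides of (10) gives $0.60332$, at $w\approx0.256$, and $0.60334$, at $r=4$.

**Table 1** Approximation factors for $g_\lambda$. A zero means that no constant factor is achievable unless $\mathcal P=\mathcal{NP}$.

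| $\lambda$ | 0.25, 0.5 | 0.75 | 1 | 2, 3, 4 |
|---|---|---|---|---|
| Guarantee $(1-1/e)\beta$ of Sect. 1.2 | – | 0.2873 | 0.5443 | 0.6321 |
| Threshold, cardinality constraint | **0** | **0.4545** | **0.6033** | **0.6321** |
| Threshold, unconstrained | **0** | **0.4545** | **0.8611** | **1** |

The next two remarks compare these thresholds with the worst-case behavior of the methods in [8].

**Remark 2** If $g$ is admissible and not increasing, the greedy algorithm of [8], which stops when all marginal contributions are negative, achieves no constant factor.

To see this, choose rationals $z$ and $c>0$ with $g(1)+c\,g(z)<g(z)$. Take scenarios $0,1,\dots,k$ with probabilities proportional to $1,c,\dots,c$, and budget $k$. Scenario $0$ has two items, of weights $z$ and $1-z$. Each other scenario has one item of weight $z$. Metaitem $0$ covers only the first item of scenario $0$. Metaitem $\ell\in\{1,\dots,k\}$ covers all items of scenarios $0$ and $\ell$. The algorithm selects metaitem $0$ and stops, obtaining at most a fraction $1/(ck)$ of the optimum.

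**Remark 3** Under a cardinality constraint, the worst-case ratio between the optimum and the LP bound of Ref(OA+BC+POLY) in [8] is at most $g(1)/g'(0)$.

To see this, take $\hat n$ equally likely scenarios and budget one. Each scenario has one item of weight one, covered by its own metaitem. The optimum is $g(1)/\hat n$. The point with all $y_\ell=1/\hat n$ and all $w_i=g(1/\hat n)$ satisfies every cut, since the tangents of $g$ lie above $g$. The ratio of the two values tends to $g(1)/g'(0)$. This is about $0.105$ for $\lambda=0.75$ and $0.264$ for $\lambda=1$.

## 6 Conclusions

We have determined the approximation threshold of Problem (1) for every admissible utility function, under cardinality or partition-matroid constraints and without constraints. Under a cardinality constraint, any decrease in the utility function puts the threshold strictly below $1-1/e$. In the unconstrained case, no efficient algorithm has a better constant guarantee than selecting all metaitems, under the usual complexity assumptions.

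Several questions remain. The size of relaxation (7) has an exponent that depends on $g$ and $\varepsilon$, and it would be useful to reach the threshold with cuts that are cheap enough for a branch-and-cut method. Our rounding relies on independent draws, and we do not know whether $\rho(g)$ can be attained deterministically or under an arbitrary matroid constraint. Finally, we do not know whether the upper bound in (10) is always exact.

## A Proof of Proposition 8

Let $c:=\min\{\beta,\inf_wR(w)\}\le1-1/e$. For $w,p\in(0,1]$, define

$$\Gamma(w):=\frac{G(w)}w=-\int_0^1g'(1-tw)\,dt,\qquad\psi(p):=c-P(p).$$

Both functions are bounded, concave, and nonincreasing. Let

$$\kappa:=\Gamma(1)\psi(1)=(1-1/e-c)\,g(1)\ge0.$$

For $w<1$, the inequality $R(w)\ge c$ is equivalent to $w\,\Gamma(w)\psi(w)\le\kappa$. The following lemma extends it to two variables.

**Lemma 7** *There is $\theta\in[0,1]$ such that*

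$$\Gamma(w)\psi(p)\le\kappa\Big(\frac\theta w+\frac{1-\theta}p\Big),\qquad w,p\in(0,1].$$

*Proof* If both factors are negative, their product is at most $\Gamma(1)\psi(1)=\kappa$, and any $\theta$ works. Any $\theta$ also works if the product is nonpositive. It remains to treat the pairs with $\Gamma(w)>0$ and $\psi(p)>0$.

If such a pair exists, the set where both functions are positive is an interval $(0,w_0)$, and $w_0<1$ because $\Gamma(1)<0$. The function $w\,\Gamma(w)\psi(w)$ tends to zero at both ends of this interval, so it has an interior maximizer $w_*$.

The functions $x\mapsto\log\Gamma(e^x)$ and $x\mapsto\log\psi(e^x)$ are concave and nonincreasing wherever they are defined. By optimality of $w_*$, their slopes at $\log w_*$ sum to $-1$. Call them $-\theta$ and $-(1-\theta)$. Bounding each function by its tangent gives

$$\Gamma(w)\psi(p)\le w_*\Gamma(w_*)\psi(w_*)\,w^{-\theta}p^{-(1-\theta)}\le\kappa\,w^{-\theta}p^{-(1-\theta)}.$$

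The weighted arithmetic-geometric mean inequality concludes the proof. □

*Proof of Proposition 8* It suffices to consider a pattern as in Lemma 6. We may assume that all weights are positive and that $a(\Omega)=1$, by adding an item that belongs to neither $S$ nor $Z$ if necessary. Let $T:=\Omega\setminus(Z\cup S)$ and $p_j:=\Pr(j\in T)$, and define $T_1,T_2,\dots$ from $S_1,S_2,\dots$ in the same way.

Since $\Gamma$ is nonincreasing, $G(v)\ge v\,\Gamma(a(T_1))$ for $0<v\le a(T_1)$. Applying this to $v=a(T_1\cap\dots\cap T_n)$ gives, for $n\ge1$,

$$\mathbb E\,g\big(a(Z\cup S_1\cup\dots\cup S_n)\big)\ge g(1)+\mathbb E\sum_{j\in T}a_j\,\Gamma(a(T))\,p_j^{\,n-1},$$

with equality for $n=1$.

Let $\Phi$ be the numerator of (2). Since $\sum_{n\ge1}p^{n-1}/(e\,n!)=P(p)$, we obtain

$$\Phi-c\,\mathbb E\,g(a(Z\cup S))\ge\frac{g(z)}e+\kappa-\mathbb E\sum_{j\in T}a_j\,\Gamma(a(T))\,\psi(p_j).$$

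By Lemma 7, the last expectation is at most

$$\kappa\,\theta\;\mathbb E\sum_{j\in T}\frac{a_j}{a(T)}+\kappa(1-\theta)\,\mathbb E\sum_{j\in T}\frac{a_j}{p_j}\le\kappa.$$

Hence $\Phi\ge c\,\mathbb E\,g(a(Z\cup S))+g(z)/e$.

Lemma 6 and the assumption on $G$ give $g(a(Z\cup S))\ge g(a(S))-g(z)/(e-1)$. Since $c/(e-1)\le1/e$, we conclude that $\Phi\ge c\,\mathbb E\,g(a(S))$. □
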